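# The Exact Price of Monotonicity in Stochastic Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bandit policy is *monotone* if raising the rewards of an arm never reduces its number of pulls. Truthful pay-per-click auctions are built on this kind of property. We determine its exact asymptotic cost. Under one regularity condition, the optimal constant for monotone policies is the Burnetas–Katehakis constant, computed after closing the set of alternatives upward for stochastic dominance. Monotonicity is therefore free for bounded rewards and single-parameter exponential families, but not under a variance bound, and it costs an unbounded factor for Gaussian rewards of unknown variance.

The optimal policy is deterministic and anytime, and no arm can move a round between two other arms. For bounded rewards its worst-case regret is $O(\sqrt{KT\log K})$, and we prove that the logarithm is necessary for such policies. We obtain a truthful auction with the exact Lai–Robbins regret, and we answer a question of Babaioff, Sharma and Slivkins.

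## 1. Introduction

A $K$-armed bandit, $K\ge2$, is described by a table $x=(x_k(t))$ of real rewards, with one row per arm. In round $t$ the learner pulls an arm $A_t$ and sees only $x_{A_t}(t)$. In the stochastic model the entries are independent, and those of row $k$ follow a distribution $F_k$ of mean $\mu_k$, taken from a known family $\mathcal F$. With $\mu^\star=\max_k\mu_k$, $\Delta_k=\mu^\star-\mu_k$ and $N_k(T)$ the number of pulls of arm $k$, the regret is
$$\mathcal R_T=\sum_k\Delta_k\,\mathbb E[N_k(T)].$$

A policy is *uniformly efficient* if $\mathcal R_T=o(T^\alpha)$ for every $\alpha>0$ and every instance in $\mathcal F^K$. By Lai and Robbins (1985) and Burnetas and Katehakis (1996), each sub-optimal arm then satisfies
$$\liminf_{T\to\infty}\frac{\mathbb E[N_k(T)]}{\log T}\ge\frac1{\mathcal K_{\inf}(F_k,\mu^\star)},\qquad \mathcal K_{\inf}(F,\mu)=\inf\{\mathrm{KL}(F,G):G\in\mathcal F,\ \mu_G>\mu\}.\tag{1}$$

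**Monotone policies.** When arms are self-interested agents, they should not gain pulls by performing worse. Write $x\le_kx'$ if two tables differ only in row $k$, and that row is entrywise at least as large in $x'$.

**Definition 1.** A policy is *monotone* if $x\le_kx'$ implies $\mathbb E_x[N_k(T)]\le\mathbb E_{x'}[N_k(T)]$ for all $T$, where the expectation is over its internal randomness. It is *strongly monotone* if it is deterministic and $x\le_kx'$ implies $A_t(x')\in\{A_t(x),k\}$ for all $t$.

The strong version says that an improved arm keeps all its rounds (*pointwise monotonicity*). It also says that no round passes between two other arms (*independence of irrelevant alternatives*, IIA). Ordinary index policies give no such guarantee, because changing one reward changes the rounds in which later rewards are read.

### 1.1 Monotone allocation rules

Babaioff, Sharma and Slivkins (2014) and Devanur and Kakade (2009) proved $T^{2/3}$ lower bounds for deterministic truthful pay-per-click auctions. Babaioff, Kleinberg and Slivkins (2015) then showed how to turn any allocation rule that is monotone in the bids, for every table of clicks, into a randomized truthful mechanism. Their rule NewCB has regret $O(\sqrt{KT\log T})$, and $O(K\log T/\Delta_{\min})$ when the smallest gap is $\Delta_{\min}$.

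Slivkins (2011) posed the design of monotone bandit algorithms as an open problem. For adversarial clicks, regret $O(\sqrt{KT\log(2K)})$ was recently obtained in arXiv:2612.32604. Related conditions arise for arms that choose their own effort (Esmaeili, Shin and Slivkins, 2023).

These results concern orders of magnitude. To our knowledge, no policy that is monotone on every table was known to match (1), even for Bernoulli rewards, and no obstruction was known either. Babaioff, Sharma and Slivkins (2014, footnote 5 of the arXiv version) also ask whether a rule with low regret can be both pointwise monotone and IIA.

### 1.2 Asymptotically optimal policies

Our work is related to the analysis by Baudry, Suzuki and Honda (2023) of Minimum Empirical Divergence (MED; Honda and Takemura, 2011) and Thompson Sampling. The two share two features.

- Their policy TS$^\star$ compares each challenger with a single *reference value*, and never with the other challengers. They do this to bound sampling probabilities. In our policy, a reference value confines all interaction between arms to one number.
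- They reduce the regret analysis to deviation properties of a divergence, which need not be $\mathcal K_{\inf}$. We state our conditions in the same form. This freedom is essential here, because $\mathcal K_{\inf}$ is not always attainable.

Other ingredients are also borrowed. Reserved rounds and nested confidence intervals come from NewCB. Estimating the leader before testing its challengers appears in Jin, Xu, Xiao and Gu (2021). We use the median of means (Nemirovsky and Yudin, 1983) and the multinomial test of Hoeffding (1965).

### 1.3 Outline and contributions

> *What replaces (1) when an arm must never be hurt by its own rewards?*

Section 2 introduces a divergence $\mathcal K^\uparrow\le\mathcal K_{\inf}$ and a policy MED$^\uparrow$. Section 3 shows that no monotone, uniformly efficient policy beats the constant $1/\mathcal K^\uparrow$, and that MED$^\uparrow$ attains it while being strongly monotone. It also shows that the minimax regret of strongly monotone policies is $\Theta(\sqrt{KT\log K})$. Section 4 compares $\mathcal K^\uparrow$ with $\mathcal K_{\inf}$ on standard families, and Section 5 treats auctions.

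## 2. Preliminaries

### 2.1 Notation and terminology

All members of $\mathcal F$ have a finite mean. We identify a distribution with its cdf, and write $H\succeq G$ if $H(z)\le G(z)$ for all $z\in\mathbb R$. Define
$$\mathcal H(\mu)=\{H:\ H\succeq G\text{ for some }G\in\mathcal F\text{ with }\mu_G>\mu\},\qquad\mathcal K^\uparrow(F,\mu)=\inf_{H\in\mathcal H(\mu)}\mathrm{KL}(F,H).$$
Here $H$ is any distribution on $\mathbb R$, and $\inf\emptyset=+\infty$. We write $\mathrm{kl}$ for the Bernoulli divergence, $\widehat F_n$ for the empirical distribution of $n$ rewards, and $\star$ for a fixed optimal arm.

Pairs (value, arm) are ordered by value, and ties favor the smaller arm.

The median of means with $g$ groups is the lower median of the group averages. It is non-decreasing in each reward. Suppose that each average misses the mean by more than $\varepsilon$ with probability $p\le e^{-2}/4$. An error of the median requires $g/2$ such misses, so
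$$\mathbb P(|\text{median of means}-\mu_F|>\varepsilon)\le2^gp^{g/2}\le e^{-g}.\tag{2}$$
For fixed $F$ and $\varepsilon$, the law of large numbers makes (2) valid once the groups are large enough.

### 2.2 Presentation of MED$^\uparrow$

In every round, each arm has a *hidden index* that depends only on its own row, and the arm with the best index is pulled. An index may involve entries that were never observed. The construction ensures that the *winner* can nevertheless be identified.

The input is a sequence of divergences $D_m(\widehat F_n,\theta)\in[0,\infty]$, specified in Section 3.2. Time is divided into epochs $m=1,2,\dots$, each made of an *audit* followed by *races*. The schedule is fixed in advance. Let
$$\Lambda=\lceil\log K\rceil,\qquad r_m=\lceil m^{1/4}\rceil,\qquad n_m=\Lambda m^8.$$
The *prices* are $\Theta_m=2^{-q}\mathbb Z\cap[-q,q]$, where $q=\lfloor\frac14\log_2m\rfloor$. They cut $\mathbb R$ into $d_m=|\Theta_m|+1=O(\sqrt m)$ intervals, closed on the right, which we call cells. The test threshold is
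$$\beta_m=m+(d_m+1)\log(n_m+1)+\log2=m+o(m).$$

An audit is a sequence of slots, each owned by one arm. A *short* slot has $r_m$ groups of $r_m$ rounds. A *long* slot has $\Lambda m^4$ groups of $m^4$ rounds. The *estimate* of a slot is the median of means of its owner's entries, whether or not they are observed.

**Step 1: screening.** Each arm $k$ is pulled throughout one short slot. Let $C_k$ be its estimate.

**Step 2: descending price.** There is one long slot $(\theta,k)$ for each price $\theta$ and owner $k$. Slots are ordered by decreasing price, then by increasing arm. The slot $(\theta,k)$ is *successful* if $C_k\ge\theta$ and its estimate is at least $\theta+1/m$. Let $L_k$ be the largest successful price of arm $k$, or $-\infty$ if there is none.

During slot $(\theta,k)$, the index of arm $j$, compared lexicographically, is

- $(2,L_j)$ if $L_j>-\infty$ and slot $(L_j,j)$ comes earlier;
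- otherwise $(1,0)$ if $j=k$ and $C_k\ge\theta$;
- otherwise $(0,C_j)$.

The best pair $(L_a,a)$ is the *reference* of the audit.

**Step 3: challenge.** Each arm $k$ owns one more long slot, with estimate $M_k$. Let $\widehat F_{k,i}$ be the empirical distribution of its first $i$ entries, and let
$$U_k(n)=\min\{\theta\in\Theta_m:\ iD_m(\widehat F_{k,i},\theta)\ge\beta_m\text{ for some }1\le i\le n\},$$
with $\min\emptyset=+\infty$. In round $n+1$ of this slot, arm $k$ has index $\max\{L_k,U_k(n)\}$, and each other arm $j$ has index $L_j$.

The audit defines two scores per arm, which we combine over a sliding window:
$$V^\pm_{k,m}=\max\big\{L_k,\ \min\{U_k(n_m),M_k\pm1/m\}\big\},\qquad B_k^\pm=\max_{\sqrt m\le i\le m}V^\pm_{k,i}.$$

**Step 4: races.** Let $J_m$ be the least integer $J\ge0$ with $2^J\ge\Lambda e^{m^2/2-m}$. We run races of $n=1,2,4,\dots,2^{J_m}$ cycles. A cycle has $K$ rounds, one owned by each arm. The total length $T_m$ of these races satisfies
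$$K\Lambda e^{m^2/2-m}\le T_m\le4K\Lambda e^{m^2/2-m}.\tag{3}$$

In a race of $n$ cycles, let $\bar x_{k,i}$ be the average of row $k$ over its first $i$ rounds, and let $c_i=2\sqrt\Lambda\,n^{1/4}i^{-3/4}$. Start from $[l_k(0),u_k(0)]=[B_k^-,B_k^+]$. Define $l_k(i)$ and $u_k(i)$ as the projections of $\bar x_{k,i}-c_i$ and $\bar x_{k,i}+c_i$ onto $[l_k(i-1),u_k(i-1)]$. In cycle $i+1$, the owner $k$ of a round has index $u_k(i)$, and each other arm $j$ has index $l_j(i)$.

**Lemma 2.** *On every table, each choice of MED$^\uparrow$ is determined by past observations. If every $D_m$ is non-increasing in each reward, then MED$^\uparrow$ is strongly monotone.*

*Proof.* In Step 2, no index has first coordinate 2 until the first successful slot has ended. Until then, the owner is pulled whenever $C_k\ge\theta$, so the learner sees whether each slot is successful. The first successful slot reveals the reference $(L_a,a)$, and $a$ wins the remaining slots. If no slot succeeds, the reference is $(-\infty,1)$.

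In Step 3, arm $a$ wins its own slot. Any other owner $k$ is pulled while $(U_k(n),k)$ beats the reference. Once this fails, $a$ wins the rest of the slot, because $U_k(n)$ is non-increasing in $n$. In that case neither score of $k$ beats the reference. Otherwise $U_k(n_m)$ and $M_k$ are observed. Since $(L_k,k)$ never beats the reference, the better of $(V^\pm_{k,m},k)$ and the reference is always known.

In Step 4, let $\phi$ be the best reference in the window. Replace every pair by the better of itself and $\phi$. This does not change the winner, since the arm of $\phi$ always has a pair at least as good as $\phi$. The replacement preserves order, so it commutes with projection, which is a median of three values. Hence the modified indices of an arm are known as long as it has won all its own rounds in the race. An arm that loses one of its own rounds cannot win again in that race, because the intervals are nested. The winner is therefore known.

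Finally, under the hypothesis on $D_m$, the quantities $C_k,L_k,U_k,V_k^\pm,l_k,u_k$ are non-decreasing functions of row $k$ alone. So is every index of arm $k$, and Step 1 ignores the table. Raising row $k$ thus either leaves the winner unchanged or makes $k$ the winner. ∎

## 3. Theoretical results

**Summary.** A change of measure gives the lower bound $1/\mathcal K^\uparrow$. We then list three properties of a divergence that suffice for a regret bound, and construct a divergence that has them for every family.

### 3.1 Lower bound

**Theorem 3.** *For every monotone, uniformly efficient policy and every sub-optimal arm $k$,*
$$\liminf_{T\to\infty}\frac{\mathbb E[N_k(T)]}{\log T}\ge\frac1{\mathcal K^\uparrow(F_k,\mu^\star)}.$$

*Proof.* Take $G\in\mathcal F$ with $\mu_G>\mu^\star$, and $H\succeq G$ with $\mathrm{KL}(F_k,H)<\infty$. Let $\mathbb E_G$ and $\mathbb E_H$ refer to the instances in which $F_k$ is replaced by $G$ and by $H$. Their tables can be coupled so that $x\le_kx'$. Monotonicity and uniform efficiency give, for all $\alpha>0$,
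$$\mathbb E_H[T-N_k(T)]\le\mathbb E_G[T-N_k(T)]=o(T^\alpha).$$
Put $p=\mathbb E[N_k(T)]/T$ and $q=\mathbb E_H[N_k(T)]/T$. The chain rule and data processing, as in Garivier, Ménard and Stoltz (2019), yield
$$\mathbb E[N_k(T)]\,\mathrm{KL}(F_k,H)\ge\mathrm{kl}(p,q)\ge(1-p)\log\frac1{1-q}-\log2.$$
Since $p\to0$, the right-hand side is at least $(1-o(1))\log T$. Take the infimum over $H$. ∎

### 3.2 Conditions to verify

**Assumption 1 (divergence).** There is a function $D$ such that the following hold for every $F\in\mathcal F$, with $\widehat F_n$ built from i.i.d. samples of $F$.

- **(A1) Monotonicity.** On every sample, $D_m(\widehat F_n,\theta)$ is non-increasing in each reward.
- **(A2) Upper deviation.** For all $m,n$ and $z>0$,
$$\mathbb P\big(\exists\theta<\mu_F:\ nD_m(\widehat F_n,\theta)\ge z\big)\le(n+1)^{d_m}e^{-z}.$$
- **(A3) Lower deviation.** If $\mu>\mu_F$ and $0<\kappa<D(F,\mu)$, there are a dyadic $\theta_0<\mu$ and an integer $m_0$ such that
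$$\sup_{m\ge m_0}\sum_{n\ge1}\mathbb P\big(D_m(\widehat F_n,\theta_0)\le\kappa\big)<\infty.$$

The last two properties adapt the deviation conditions of Baudry, Suzuki and Honda (2023). Let $[F]_m$ be the vector of probabilities of the $d_m$ cells. Our *canonical divergence* is
$$D_m(F,\theta)=\inf_{H\in\mathcal H(\theta)}\mathrm{KL}([F]_m,[H]_m).\tag{4}$$

One condition on the family ensures that discretization loses nothing. Call $G$ a *limit alternative at $\mu$* if it is a weak limit, on $\overline{\mathbb R}=[-\infty,\infty]$, of distributions $G_r\in\mathcal F$ with $\liminf_r\mu_{G_r}\ge\mu$.

**Assumption 2 (family).** Let $F\in\mathcal F$, and let $\mu>\mu_F$ be the mean of a member of $\mathcal F$. If a distribution $H$ on $\overline{\mathbb R}$ dominates a limit alternative at $\mu$, then $\mathrm{KL}(F,H)\ge\mathcal K^\uparrow(F,\mu)$.

**Lemma 4.** *For every family, (4) satisfies Assumption 1 with $D(F,\mu)=\sup_m\sup_{\theta<\mu}D_m(F,\theta)$. Under Assumption 2, $D(F,\mu)=\mathcal K^\uparrow(F,\mu)$ for the pairs considered there.*

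The proof is in Appendix B.

### 3.3 Regret bound under the conditions

**Theorem 5.** *Under Assumption 1, MED$^\uparrow$ is strongly monotone and uniformly efficient, and every sub-optimal arm satisfies*
$$\limsup_{T\to\infty}\frac{\mathbb E[N_k(T)]}{\log T}\le\frac1{D(F_k,\mu^\star)}.$$

Together with Theorem 3 and Lemma 4, this gives our main result.

**Corollary 6.** *Under Assumption 2, MED$^\uparrow$ with the divergence (4) satisfies*
$$\frac{\mathbb E[N_k(T)]}{\log T}\longrightarrow\frac1{\mathcal K^\uparrow(F_k,\mu^\star)}$$
*for every instance and every sub-optimal arm. No monotone, uniformly efficient policy has a smaller constant.*

**Proof sketch of Theorem 5.** Screening keeps a sub-optimal arm out of Step 2, so a reference close to $\mu^\star$ costs it only $o(m)$ pulls. Its challenge then takes about $m/D$ pulls. Audit $m$ underestimates the best arm with probability at most $e^{-m}$. Hidden scores from different audits are independent, so the whole window does so with probability about $e^{-m^2/2}$. By (3), about $m^2/(2D)$ pulls therefore cover about $e^{m^2/2}$ rounds. This is the MED frequency $e^{-N_kD}$, achieved on a fixed schedule. Appendix A gives the full proof.

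### 3.4 Problem-independent analysis

Without constraints, the minimax regret for rewards in $[0,1]$ is $\Theta(\sqrt{KT})$ (Audibert and Bubeck, 2009). Strong monotonicity changes this rate.

**Theorem 7.** *(a) For rewards in $[0,1]$, under (A2), MED$^\uparrow$ satisfies $\mathcal R_T\le C\sqrt{KT\log K}$ for all $T$, where $C$ is a universal constant.*

*(b) Let $K\ge16$ and $T\ge K\log K$. Every strongly monotone policy, and every mixture of such policies, has $\mathcal R_T\ge\frac1{31}\sqrt{KT\log K}$ on some Bernoulli instance.*

The proof is in Appendix C. The reason for (b) is that, under IIA, a given round can matter for at most one of the arms trying to displace the winner. A typical arm is thus judged on $O(T/K)$ entries, however often it is pulled.

## 4. Applications: when is monotonicity free?

For a finite measure $\nu$, let $\mathrm{KL}(F,\nu)=\int\log(dF/d\nu)\,dF$, or $+\infty$ if $F\not\ll\nu$. We use the Donsker–Varadhan inequality
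$$\mathrm{KL}(F,H)\ge\int\log g\,dF-\log\int g\,dH.\tag{5}$$

**Lemma 8.** *Fix $F\in\mathcal F$ and $\mu>\mu_F$.*

1. *Suppose that a non-increasing $g\ge0$ satisfies $\int\log g\,dF=\mathcal K_{\inf}(F,\mu)$, and $\int g\,dG\le1$ for every limit alternative $G$ at $\mu$. Then Assumption 2 holds at $(F,\mu)$, and $\mathcal K^\uparrow(F,\mu)=\mathcal K_{\inf}(F,\mu)$.*
2. *If a measure $\nu$ on $\mathbb R$ satisfies $\nu((-\infty,z])\le G(z)$ for all $z$, where $G\in\mathcal F$ and $\mu_G>\mu$, then $\mathcal K^\uparrow(F,\mu)\le\mathrm{KL}(F,\nu)$.*
3. *Suppose that Assumption 2 holds. Let $G\in\mathcal F$ have a density and mean $\mu$, with $\mathrm{KL}(F,G)$ finite and at most $\mathcal K_{\inf}(F,\mu)$. If $dF/dG$ is strictly increasing on an interval $J$ with $F(J)>0$, then $\mathcal K^\uparrow(F,\mu)<\mathcal K_{\inf}(F,\mu)$.*

*Proof.* (1) If $H$ dominates a limit alternative, then $\int g\,dH\le1$. By (5), $\mathrm{KL}(F,H)\ge\mathcal K_{\inf}\ge\mathcal K^\uparrow$. This applies in particular to every $H\in\mathcal H(\mu)$.

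(2) The function $H(z)=\nu((-\infty,z])+(G(z)-\nu(\mathbb R))^+$ is a cdf bounded by $G(z)$, so $H\in\mathcal H(\mu)$. Also $H\ge\nu$ as measures, so $\mathrm{KL}(F,H)\le\mathrm{KL}(F,\nu)$.

(3) Let $F_J$ and $G_J$ be the conditional laws on $J$. The increasing likelihood ratio gives $F_J\succeq G_J$ and $F_J\ne G_J$. Hence $H=G|_{J^c}+G(J)F_J$ dominates $G$. Assumption 2 yields
$$\mathcal K^\uparrow(F,\mu)\le\mathrm{KL}(F,H)=\mathrm{KL}(F,G)-F(J)\,\mathrm{KL}(F_J,G_J)<\mathcal K_{\inf}(F,\mu).\qquad∎$$

The next three corollaries are proved in Appendix D. Assumption 2 holds in each, so Corollary 6 applies.

### 4.1 Exponential families and bounded distributions

**Corollary 9.** *Let $\mathcal F$ be a single-parameter exponential family, with densities $e^{\vartheta z-b(\vartheta)}$ and $\vartheta$ in an open interval, or the family of all distributions on $[0,1]$. Then Assumption 2 holds and $\mathcal K^\uparrow=\mathcal K_{\inf}$ on every instance. A strongly monotone policy therefore matches (1).*

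### 4.2 Gaussian distributions with unknown variances

For $F=\mathcal N(\mu-\Delta,\sigma^2)$, one has $\mathcal K_{\inf}(F,\mu)=\frac12\log(1+\Delta^2/\sigma^2)$ (Honda and Takemura, 2014). Let $\Phi$ be the standard normal cdf.

**Corollary 10.** *For the family of all non-degenerate Gaussian distributions, Assumption 2 holds. For all $\Delta,\sigma>0$,*
$$\mathcal K^\uparrow(F,\mu)<\mathcal K_{\inf}(F,\mu),\qquad\mathrm{kl}\big(\Phi(\Delta/\sigma),\tfrac12\big)\le\mathcal K^\uparrow(F,\mu)\le\log2.$$

A monotone, uniformly efficient policy must therefore pull every sub-optimal arm at least $(1-o(1))\log_2T$ times in expectation. The ratio to (1) is unbounded as $\Delta/\sigma$ grows.

### 4.3 Distributions with a bounded centered moment

This is the polynomial case of the centered moment model of Baudry, Suzuki and Honda (2023).

**Corollary 11.** *Let $p>1$, $B>0$ and $\mathcal F=\{F:\mathbb E_F|X-\mu_F|^p\le B\}$. Then Assumption 2 holds. For $p=2$ and $B=1$, the distribution $F$ with density $\frac12(z-1)^2\Phi'(z)$ belongs to $\mathcal F$ and satisfies $\mathcal K^\uparrow(F,0)<\mathcal K_{\inf}(F,0)$.*

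### 4.4 Summary and discussion

In these examples the price is decided by the likelihood ratio between an arm and its closest better alternative. When this ratio decreases, high rewards always count in favor of the arm, and monotonicity is free. When it increases somewhere, an optimal unconstrained policy treats some higher rewards as evidence against the arm. A monotone policy has to give up that evidence.

## 5. A truthful auction with the Lai–Robbins regret

Advertiser $k$ bids $b_k\in(0,1]$ per click and has an unknown click probability $p_k$. Its reward is $b_k$ times its click indicator, so $\mu_k=b_kp_k$. Under truthful bidding, $\mathcal R_T$ is the loss of welfare.

We use the following result of Babaioff, Kleinberg and Slivkins (2015; restated as Theorem 2.2 in their 2013 paper). Suppose that, on every click table, each advertiser's number of clicks is non-decreasing in its bid. Then for each $\delta\in(0,1)$ there is a mechanism that runs the rule once and has three properties:

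- it is *ex-post truthful*, meaning truthful on every click table, in expectation over its own randomness;
- it is individually rational on every realization;
- its allocation equals that of the rule with probability at least $1-K\delta$.

**Theorem 12.** *There is a deterministic anytime allocation rule that is pointwise monotone and IIA in the bids, with $\mathcal R_T=O(\sqrt{KT\log K})$ and*
$$\limsup_{T\to\infty}\frac{\mathcal R_T}{\log T}\le\sum_{k:\ \mu_k<\mu^\star<b_k}\frac{\Delta_k}{\mathrm{kl}(p_k,\mu^\star/b_k)}.$$
*For each horizon, there is an ex-post truthful, individually rational mechanism whose regret is larger by at most 1. No uniformly efficient rule has a smaller constant, even if it knows the advertisers' values.*

*Proof.* Run MED$^\uparrow$, giving arm $k$ the divergence
$$\inf\{\mathrm{kl}(\hat p_n,p):\ p\in[0,1],\ b_kp>\theta\},$$
where $\hat p_n$ is its empirical click rate. This is non-increasing in $b_k$, and every estimate of arm $k$ is non-decreasing in $b_k$. Each hidden index is thus non-decreasing in its own bid and does not depend on the other bids. This gives pointwise monotonicity and IIA.

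The regret proofs use only (A2) and (A3), separately for each arm. Chernoff's bound $\mathbb P(n\,\mathrm{kl}(\hat p_n,p_k)\ge z)\le2e^{-z}$ gives (A2). If $\mu^\star\le b_k$, continuity and Hoeffding's inequality give (A3) with $D=\mathrm{kl}(p_k,\mu^\star/b_k)$, which is infinite when $\mu^\star=b_k$. If $\mu^\star>b_k$, a price $\theta_0\in(b_k,\mu^\star)$ gives (A3) with $D=\infty$. The bounds of Theorems 5 and 7(a) follow.

For the mechanism, take $\delta=1/(KT)$. For the last claim, apply the proof of Theorem 3 with $H=G$, which does not need monotonicity. ∎

This answers the question of Babaioff, Sharma and Slivkins recalled in Section 1.1. For a worst-case bound alone, the races would suffice. They modify NewCB by giving a lost round to the best lower bound. The audits are what yields the exact constant.

## 6. Conclusion and perspectives

For regular families, imposing monotonicity amounts to closing the set of alternatives upward. Determinism, pointwise monotonicity and IIA add no further cost at first order on a fixed instance. Together they cost a factor $\sqrt{\log K}$ in the worst case.

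Our results have limits. MED$^\uparrow$ is designed for analysis: its lower-order terms are large, and (4) may be hard to compute for an arbitrary family. The mechanism inherits the rare, large rebates of the reduction it uses. The regret bounds require stochastic rewards. Finally, Theorem 7(b) does not cover policies that are merely monotone, or that satisfy IIA only in the bids.

## Appendix A. Proof of Theorem 5

Strong monotonicity follows from Lemma 2. Fix an instance and a sub-optimal arm $k$.

If $D(F_k,\mu^\star)>0$, fix $\kappa\in(0,D(F_k,\mu^\star))$ and take $\theta_0$ from (A3). Otherwise take any $\theta_0<\mu^\star$. Choose a dyadic $\theta_1$ with
$$\max\{\theta_0,\mu_k\}<\theta_1<\mu^\star.$$
Every dyadic number belongs to $\Theta_m$ for large $m$. We consider only large $m$, since finitely many epochs contribute a constant.

By (A2) and a union bound over sample sizes, in audit $m$,
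$$\mathbb P\big(U_\star(n_m)<\mu^\star\big)\le n_m(n_m+1)^{d_m}e^{-\beta_m}\le e^{-m}/2.\tag{6}$$
We also use
$$\sum_{\sqrt m\le i\le m}i\ge\frac{m^2-\sqrt m}2.\tag{7}$$

**Pulls during the races.** All race indices of an arm $j$ lie in $[B_j^-,B_j^+]$. So arm $k$ is pulled only if $B_k^+\ge\theta_1$ or $B_\star^-<\theta_1$.

If $V_{k,i}^+\ge\theta_1$, one of the $d_i$ long slots of arm $k$ in audit $i$ has an estimate of at least $\theta_1-1/i$. By (2), this has probability at most $d_ie^{-i^4}$. Since $i\ge\sqrt m$ in the window,
$$\mathbb P(B_k^+\ge\theta_1)\le md_me^{-m^2}.$$

If $V_{\star,i}^-<\theta_1$, then $U_\star(n_i)<\mu^\star$ or $M_\star<\theta_1+1/i$ in audit $i$. By (2) and (6), this has probability at most $e^{-i}/2+e^{-i^4}\le e^{-i}$. Scores of different audits are functions of disjoint, fixed sets of entries, so they are independent. By (7),
$$\mathbb P(B_\star^-<\theta_1)\le e^{-(m^2-\sqrt m)/2}.$$

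By (3), the expected number of pulls of $k$ in the races of epoch $m$ is at most
$$4K\Lambda\big(md_me^{-m^2/2}+e^{-m+\sqrt m/2}\big),$$
which is summable in $m$.

Audit $m$ lasts $K(r_m^2+d_mn_m)=O(K\Lambda m^9)$ rounds. If round $T$ lies in epoch $M\ge2$, then $T\ge T_{M-1}$, and (3) gives
$$M^2/2\le(1+o(1))\log T.\tag{8}$$
The audits thus take $O(\log^5T)$ rounds in total, which proves uniform efficiency. It remains to treat the case $D(F_k,\mu^\star)>0$.

**Pulls during an audit.** Let $\mathcal G_m=\{C_k<\theta_1\le L_\star\}$. Applying (2) to $C_k$, to $C_\star$ and to slot $(\theta_1,\star)$ gives $\mathbb P(\mathcal G_m^c)\le3e^{-m^{1/4}}$. The audit has polynomial length, so $\mathcal G_m^c$ contributes $o(1)$ expected pulls.

On $\mathcal G_m$ we have $L_k\le C_k<\theta_1\le L_\star\le C_\star$. Arm $k$ is then never pulled in Step 2:

- At prices at least $\theta_1$, its index is $(0,C_k)$, while that of $\star$ is at least $(0,C_\star)$.
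- At lower prices, $\star$ has index $(2,L_\star)$, which exceeds every index of $k$.

In Step 3, arm $k$ is pulled only in its own slot, and in round $n+1$ only if $U_k(n)\ge\theta_1>\theta_0$. For $n\ge1$ this requires $nD_m(\widehat F_{k,n},\theta_0)<\beta_m$. Hence either $n<\beta_m/\kappa$ or $D_m(\widehat F_{k,n},\theta_0)\le\kappa$. By (A3), the expected number of pulls in audit $m$ is at most
$$r_m^2+1+\beta_m/\kappa+O(1)=m/\kappa+o(m).$$

Summing over $m\le M$ and using (8) gives $\mathbb E[N_k(T)]\le(1+o(1))\log T/\kappa$. Let $\kappa\uparrow D(F_k,\mu^\star)$. ∎

## Appendix B. Proof of Lemma 4

**(A1).** Raising a reward within its cell changes nothing. Suppose that it moves from a cell containing $s$ sample points to a higher cell. Consider the Markov kernel that sends each point of the first cell, with probability $1/s$, to a fixed point of the second, and leaves everything else in place.

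This kernel only moves mass upward, so it maps $\mathcal H(\theta)$ into itself. It induces a kernel on cells that maps the old empirical vector to the new one. By data processing, $D_m$ does not increase.

**(A2).** If $\theta<\mu_F$, then $F\in\mathcal H(\theta)$, so $D_m(\widehat F_n,\theta)\le\mathrm{KL}([\widehat F_n]_m,[F]_m)$. There are at most $(n+1)^{d_m}$ empirical vectors $p$, and each has probability at most $e^{-n\mathrm{KL}(p,[F]_m)}$.

**(A3).** The partitions are nested and $\mathcal H(\theta)$ shrinks as $\theta$ grows, so $D_m(F,\theta)$ is non-decreasing in $m$ and in $\theta$. We can therefore choose $m_0$ and a dyadic $\theta_0<\mu$ with $D_{m_0}(F,\theta_0)>\kappa$. If $\mathcal H(\theta_0)$ is empty, there is nothing to prove.

Otherwise, let $Q$ be the closure of $\{[H]_{m_0}:H\in\mathcal H(\theta_0)\}$. Taking the closure does not change the infimum in (4), since $q\mapsto\mathrm{KL}(p,q)$ is continuous with values in $[0,\infty]$. As $Q$ is compact and KL is jointly lower semicontinuous, $p\mapsto\min_{q\in Q}\mathrm{KL}(p,q)$ is lower semicontinuous. It thus exceeds $\kappa$ on a neighborhood of $[F]_{m_0}$.

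By Hoeffding's inequality, $[\widehat F_n]_{m_0}$ leaves this neighborhood with exponentially small probability. Since $D_m\ge D_{m_0}$ for $m\ge m_0$, (A3) follows.

**Equality with $\mathcal K^\uparrow$.** Data processing gives $D\le\mathcal K^\uparrow$. Conversely, suppose $D(F,\mu)<\infty$. Choose $H_m\succeq G_m\in\mathcal F$ with $\mu_{G_m}>\mu-1/m$ and
$$\mathrm{KL}([F]_m,[H_m]_m)\le D(F,\mu)+1/m.$$
Since $\overline{\mathbb R}$ is compact, $(G_m,H_m)$ converges weakly along a subsequence to some $(G,H)$. Then $G$ is a limit alternative and $H\succeq G$.

Let $\varphi$ be a real continuous function on $\overline{\mathbb R}$. Its largest oscillation $\omega_m$ on a cell tends to zero. Applying (5) to a step approximation of $e^\varphi$ gives
$$\int\varphi\,dF-\log\int e^\varphi\,dH_m\le D(F,\mu)+1/m+2\omega_m.$$
Pass to the limit and take the supremum over $\varphi$. The variational formula for KL gives $\mathrm{KL}(F,H)\le D(F,\mu)$, and Assumption 2 concludes the proof. ∎

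## Appendix C. Proof of Theorem 7

### C.1 Upper bound

All constants here are universal. We may assume $T\ge K\Lambda$, since otherwise $\mathcal R_T\le T\le\sqrt{K\Lambda T}$.

**Audits.** Let round $T$ lie in epoch $M$. By (3), $M^2=O(1+\log(T/(K\Lambda)))$. The audits therefore take $O(K\Lambda M^{10})=O(\sqrt{K\Lambda T})$ rounds.

**Validity of the scores.** Let $\mathcal E_m$ be the event that, in epoch $m$, $B_k^-\le\mu_k$ for all $k$ and $B_\star^+\ge\mu^\star$. For $i\ge3$, Chebyshev's inequality shows that (2) applies to the long slots of audit $i$, with $\varepsilon=1/i$ and $g=\Lambda i^4$.

The event $V_{k,i}^->\mu_k$ requires a long slot of arm $k$ to overestimate by more than $1/i$. The event $V_{\star,i}^+<\mu^\star$ requires $U_\star(n_i)<\mu^\star$ or $M_\star<\mu^\star-1/i$. By (6), (7) and independence, for $m\ge9$,
$$\mathbb P(\mathcal E_m^c)\le Kmd_me^{-\Lambda m^2}+e^{-(m^2-\sqrt m)/2}.$$
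Since $K\le e^\Lambda$, we get $\sum_{m\ge1}T_m\mathbb P(\mathcal E_m^c)=O(K\Lambda)$.

**One race.** In a race of $n$ cycles, let
$$Z=\max_k\max_{i\le n}\big(|\bar x_{k,i}-\mu_k|-c_i\big)^+.$$
On $\mathcal E_m$, induction on $i$ gives $l_k(i)\le\mu_k+Z$ for all $k$, and $u_\star(i)\ge\mu^\star-Z$. For $i\ge1$ it follows that
$$u_k(i)\le\max\{\bar x_{k,i}+c_i,\ l_k(i-1)\}\le\mu_k+Z+2c_i,$$
and symmetrically $l_\star(i)\ge\mu^\star-Z-2c_i$.

An arm pulled in cycle $i+1$ has $u_k(i)\ge l_\star(i)$, hence $\Delta_k\le2Z+4c_i$. Since $\sum_{i\le n}c_i\le8\sqrt{\Lambda n}$, the gaps incurred in the race sum to at most $K+2KnZ+32K\sqrt{\Lambda n}$.

To bound $Z$, let $N=n2^{-j}$ for $0\le j\le\log_2n$. Hoeffding's maximal inequality gives, for $z>0$,
$$\mathbb P\big(\exists i\in(N/2,N]:|\bar x_{k,i}-\mu_k|\ge c_i+z\big)\le2e^{-N(c_N+z)^2/2}\le2e^{-2\Lambda2^{j/2}}e^{-Nz^2/2}.$$
Summing over $k$ and $j$ and integrating over $z$,
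$$\mathbb E[Z]\le\sqrt{2\pi/n}\,\sum_{j\ge0}2^{j/2}e^{-2^{j/2}}=O(n^{-1/2}).$$
The race thus contributes $O(K\sqrt{\Lambda n})$ on $\mathcal E_m$.

**Summation.** A race begun by round $T$ has $Kn\le T+K$. Race lengths double, so epoch $m$ contributes $O(\sqrt{K\Lambda\min\{T_m,T\}})$. By (3), $\sum_{m<M}\sqrt{T_m}=O(\sqrt T)$, which proves (a). ∎

### C.2 Lower bound

Fix a strongly monotone policy and a round $t\le T$. Comparing two tables with their entrywise minimum shows that
$$A_t(x)=l\ne k\ \text{ and }\ x'\text{ differs from }x\text{ only in row }k\quad\Longrightarrow\quad A_t(x')\in\{l,k\}.\tag{9}$$

For a binary table $x$, let $E_k\subset\{0,1\}^T$ be the set of rows that give $A_t=k$ when substituted for row $k$. Let $S_k$ be the set of coordinates on which membership in $E_k$ depends. Both are functions of the other rows only.

**Claim.** If $l=A_t(x)$, the sets $S_k$ for $k\ne l$ are pairwise disjoint.

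Suppose that $s\in S_j\cap S_k$, with $j,k,l$ distinct. Choose rows $y_j\notin E_j$ and $y_j'\in E_j$ that differ only at $s$, and likewise $y_k,y_k'$. We display only rows $j$ and $k$.

By (9), $A_t(y_j,x_k)=A_t(x_j,y_k)=l$. Hence $A_t(y_j,y_k)\in\{l,k\}\cap\{l,j\}$, so it equals $l$. Next, $A_t(y_j',x_k)=j$, so $A_t(y_j',y_k)\in\{j,k\}\cap\{l,j\}$, and it equals $j$. Symmetrically, $A_t(y_j,y_k')=k$.

The tables $(y_j,y_k)$, $(y_j',y_k)$ and $(y_j,y_k')$ differ only in round $s$, so the same arm is pulled in that round. If it is not $j$, the first two tables produce identical observations. If it is $j$, the first and third do. Either case contradicts the three distinct values of $A_t$, which proves the claim.

Let $\mathbb P_0$ make all entries Bernoulli$(1/2)$. Let $\mathbb P_k$ raise the mean of row $k$ by $\Delta=\sqrt{K\log K/(32T)}$. Condition on the other rows. If $|S_k|\le4T/K$, the Cauchy–Schwarz inequality gives
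$$\mathbb P_k(E_k)\le(1+4\Delta^2)^{|S_k|/2}\sqrt{\mathbb P_0(E_k)}\le K^{1/4}\sqrt{\mathbb P_0(E_k)}.$$
The other rows have the same law under $\mathbb P_0$ and $\mathbb P_k$. By Jensen's inequality,
$$\mathbb P_k(A_t=k)\le\mathbb P_0(|S_k|>4T/K)+K^{1/4}\sqrt{\mathbb P_0(A_t=k)}.$$
By the claim, at most $K/4+1$ arms have $|S_k|>4T/K$ on any table. Therefore
$$\frac1K\sum_k\mathbb P_k(A_t=k)\le\frac14+\frac1K+K^{-1/4}\le\frac{13}{16}.$$
The regret averaged over these $K$ instances is at least $\frac3{16}\Delta T\ge\frac1{31}\sqrt{KT\log K}$. This average is linear in the policy, so the bound extends to mixtures. ∎

## Appendix D. Proofs for the families of Section 4

**Proof of Corollary 9.** We apply Lemma 8(1).

In an exponential family, let $G_0$ be the member of mean $\mu$, so that $\mathcal K_{\inf}(F,\mu)=\mathrm{KL}(F,G_0)$. The family is stochastically increasing and weakly continuous in its mean. Every limit alternative therefore dominates $G_0$. The decreasing exponential $g=dF/dG_0$ has the required properties.

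On $[0,1]$, for $\mu<1$, Honda and Takemura (2010) prove that
$$\mathcal K_{\inf}(F,\mu)=\max_{0\le\gamma\le1/(1-\mu)}\mathbb E_F\log(1-\gamma(X-\mu)).$$
Limit alternatives are supported on $[0,1]$ and have mean at least $\mu$. Take $g(z)=1-\gamma(\min\{z,1\}-\mu)$ with an optimal $\gamma$.

If $\mu=1$, the only limit alternative is $\delta_1$. Any $H$ dominating it is supported on $[1,\infty]$, so $\mathrm{KL}(F,H)=\infty$, and both divergences are infinite. ∎

The other two proofs use the following observation. Call a distribution $G_0$ on $\mathbb R$ *approachable* if, for every $\eta\in(0,1)$, some $G\in\mathcal F$ with $\mu_G>\mu$ satisfies $G\ge(1-\eta)G_0$ as measures. Then
$$\mathrm{KL}(F,H)\ge\mathcal K^\uparrow(F,\mu)\quad\text{for every }H\succeq G_0\text{ on }\overline{\mathbb R}.\tag{10}$$
To see this, apply Lemma 8(2) to $\nu=(1-\eta)H|_{\mathbb R}$ and let $\eta\to0$.

**Proof of Corollary 10.** Every $H\in\mathcal H(\mu)$ has $H(\mu)\le1/2$, whereas $F(\mu)=\Phi(\Delta/\sigma)$. Data processing gives the lower bound.

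For the upper bound, fix $\eta\in(0,1/2)$, let $z_0=\mu_F-\sigma$, and take $G=\mathcal N(\mu+1,s^2)$. For large $s$ we have $G(z_0)\ge1/2-\eta$, and $G(z)\ge F(z)$ for all $z\le z_0$. Hence $G(z)\ge(1/2-\eta)F(z)$ everywhere. Lemma 8(2) with $\nu=(1/2-\eta)F$ gives $\mathcal K^\uparrow\le\log2$ as $\eta\to0$.

To verify Assumption 2, let $H$ dominate the limit of $\mathcal N(m_r,s_r^2)$, where $\liminf m_r\ge\mu$. These laws dominate $\mathcal N(\min\{m_r,\mu\},s_r^2)$. Along a subsequence, $s_r\to s\in[0,\infty]$.

- If $s=0$, then $H$ has no mass below $\mu$, so $\mathrm{KL}(F,H)=\infty$.
- If $s=\infty$, then $H(\mathbb R)\le1/2$, so $\mathrm{KL}(F,H)\ge\log2\ge\mathcal K^\uparrow$.
- Otherwise $H\succeq\mathcal N(\mu,s^2)$. The density of this Gaussian relative to $\mathcal N(\mu+\delta,s^2+\delta)$ is at most $e^{\delta/2}\sqrt{1+\delta/s^2}$, which tends to 1 as $\delta\downarrow0$. It is therefore approachable, and (10) applies.

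Finally, $G=\mathcal N(\mu,\sigma^2+\Delta^2)$ satisfies $\mathrm{KL}(F,G)=\mathcal K_{\inf}(F,\mu)$. The function $\log(dF/dG)$ is a strictly concave quadratic, so it is strictly increasing on a half-line. Lemma 8(3) gives the strict inequality. ∎

**Proof of Corollary 11.** Let $H$ dominate the limit of $G_r\in\mathcal F$, where $\liminf\mu_{G_r}\ge\mu$. Shift each $G_r$ downward to have mean $\min\{\mu_{G_r},\mu\}$. The shifted laws have bounded $p$-th moments, so they are tight and uniformly integrable. A subsequence converges to a law $G_0\preceq H$ of mean $\mu$, and $G_0\in\mathcal F$ by Fatou's lemma.

The centered $p$-th moment of $(1-\eta)G_0+\eta\delta_{\mu+a}$ is continuous in $a$, and is at most $(1-\eta)B$ at $a=0$. For small $a>0$, this mixture lies in $\mathcal F$ and has mean above $\mu$. Thus $G_0$ is approachable, and (10) gives Assumption 2.

For the example, let $G_0=\mathcal N(0,1)$ and $g(z)=(z-1)^2/2$, so that $dF=g\,dG_0$. Then $F$ has mean $-1$ and variance 1. By Jensen's inequality,
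$$\mathrm{KL}(F,G_0)\le\log\int g^2\,dG_0=\log(5/2)<1.$$
Take any $G\in\mathcal F$ with $\mu_G>0$.

- If $\mu_G\le2$, then $\int g\,dG\le1$, and (5) gives $\mathrm{KL}(F,G)\ge\mathrm{KL}(F,G_0)$.
- If $\mu_G>2$, Cantelli's inequality gives $G(0)\le1/5$, while $F(0)=\frac12+\frac1{\sqrt{2\pi}}>0.89$. Hence $\mathrm{KL}(F,G)\ge\mathrm{kl}(0.89,0.2)>1$.

So $\mathrm{KL}(F,G_0)\le\mathcal K_{\inf}(F,0)$. Since $g$ is strictly increasing on $(1,\infty)$, Lemma 8(3) applies. ∎
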